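# The Little Bootstrap Identity by Exchanging Two Noise Vectors: X-Fixed Regression with Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variables in a regression are selected from the data, the residual sum of squares needs a correction before it can be used to estimate prediction error. Breiman's little bootstrap estimates this correction by adding normal noise to the response and repeating the selection. His main theorem gives the exact mean of the estimate. The setting is a fixed design, i.i.d. normal errors of known variance, and a selection method that is unaffected by rescaling the response.

We prove the theorem by exchanging two vectors, the added noise and the total noise, after putting them on the same scale. The argument is one displayed line. It uses no conditional expectation, no covariance calculation, and no separate scaling law for the correction. We also show that if the selection is invariant only under joint rescaling of response and design, as in Breiman's printed definition, then the design has to be rescaled in the conclusion. The same line proves that version.

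**Key Words:** little bootstrap, subset selection, data perturbation, exchangeable pair.

## 1. INTRODUCTION

A submodel chosen for its good fit has fitted some of the noise. How much depends on the search that produced it, and for best subsets or stepwise deletion there is usually no convenient formula. The little bootstrap (Breiman [1992]) measures the effect experimentally. It adds some noise of its own, reruns the search, and sees how much of that noise gets fitted.

The justification is Breiman's Theorem 4.2. It says that, on average, the experiment returns exactly the required correction for a problem with slightly smaller coefficients. The original proof is not long, but it goes by way of a third problem, one with a larger error variance. Our purpose is to give a proof that goes directly.

### 1.1 Notation and the identity to be proved

The $N\times M$ design $X$ is fixed, and

$$y=\mu^*+\varepsilon,\qquad \mu^*=X\beta^*,\qquad \varepsilon\sim N(0,\sigma^2I),$$

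with $\sigma^2>0$ known. Write $\langle\cdot,\cdot\rangle$ for the inner product in $\mathbb R^N$. Let $H$ be the projection onto the column space of $X$, and $H^\zeta$ the projection onto the span of the columns indexed by $\zeta$.

Fix a dimensionality $J$, $0\le J\le M$. A selection method is a function $f_J(u,X)$, measurable in the response vector $u$, whose value is a set of $J$ indices. The full model fit minus the submodel fit is

$$g(u)=\bigl(H-H^{f_J(u,X)}\bigr)u. \tag{1.1}$$

The matrix in (1.1) is an orthogonal projection, so $\|g(u)\|\le\|u\|$. Hence all expectations below are finite. The correction to be estimated is determined by

$$\theta_J(\beta,\sigma^2)=E\langle z,\;g(X\beta+z)\rangle,\qquad z\sim N(0,\sigma^2I), \tag{1.2}$$

evaluated at $\beta=\beta^*$. When the design needs to be shown we write $\theta_J(\beta,\sigma^2;X)$.

Take $t>0$ and draw $\varepsilon_1\sim N(0,t^2\sigma^2I)$ independently of $\varepsilon$. Put $\tilde y=y+\varepsilon_1$ and $s=\sqrt{1+t^2}$. One repetition of the little bootstrap produces

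$$b_t=\frac1{t^2}\langle\varepsilon_1,\;g(\tilde y)\rangle .$$

In Breiman's notation, $g(\tilde y)=\tilde\mu_M-\tilde\mu(\tilde\zeta_J)$. The identity to be proved, for scale invariant selection, is

$$E\,b_t=\theta_J(\beta^*/s,\;\sigma^2). \tag{1.3}$$

References to Breiman's numbered statements are to the 1991 technical report version of his paper.

### 1.2 Plan and results

Section 2 reviews the existing routes to (1.3). Section 3 states the theorem and explains the exchange, which also yields the variance of $b_t$. Section 4 gives an example showing that the form of scale invariance matters, and Section 5 sums up. The proofs are in the technical appendix and use no result from the papers cited.

## 2. THE EARLIER ARGUMENTS TAKE A DETOUR

### 2.1 Conditioning on the Total Noise

Breiman's proof has four steps.

i) Use scale invariance to establish the law $\theta_J(\beta,\sigma^2)=\sigma^2\theta_J(\beta/\sigma,1)$.

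ii) Regress the added noise on the total noise:
$$E(\varepsilon_1\mid\varepsilon+\varepsilon_1)=(t^2/s^2)(\varepsilon+\varepsilon_1).$$

iii) Condition on the total noise to get
$$E\,b_t=s^{-2}E\langle\varepsilon+\varepsilon_1,\;g(\tilde y)\rangle=s^{-2}\,\theta_J(\beta^*,s^2\sigma^2). \tag{2.1}$$

iv) Apply i) at the variances $s^2\sigma^2$ and $\sigma^2$ to turn (2.1) into (1.3).

The problem with variance $s^2\sigma^2$ appears on neither side of (1.3). Steps ii) and iii) lead into it, and steps i) and iv) lead back out.

### 2.2 An Independent Copy

Recent work uses the fact that $y-\varepsilon_1/t^2$ is uncorrelated with $\tilde y$, and therefore independent of it. See Tian and Taylor [2018], Tian [2020], and the coupled bootstrap of Oliveira, Lei and Tibshirani [2021]. These authors have other targets, but their device gives a second proof of (1.3).

Independence implies $E\,b_t=E\langle\varepsilon,g(\tilde y)\rangle$. Adding $t^2E\,b_t$ to both sides and dividing by $s^2$ gives (2.1). This replaces the regression formula by the construction of an orthogonal vector. The return from the larger variance still has to be made.

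### 2.3 Stein's Formula

If $g$ is weakly differentiable with integrable derivatives, the formula of Stein [1981] writes both sides of (2.1) as $\sigma^2E\,\mathrm{div}\,g(\tilde y)$. But $g$ generally jumps where the selected subset changes, so this route needs a smoothing step as well. Liu, Panigrahi and Soloff [2024] discuss the relation between added noise and Stein's formula for a smoothed predictor.

## 3. THE EXCHANGE

There are two ways to say that a selection method ignores scale.

**Definition 3.1.** *The method is **response invariant** if $f_J(cu,X)=f_J(u,X)$ for all $u$ and all $c>0$. It is **jointly invariant** if $f_J(cu,cX)=f_J(u,X)$ for all $u$, $X$ and all $c>0$.*

Best subsets, forward addition and backward deletion have both properties when ties are broken by a fixed rule on the indices. Each works by comparing residual sums of squares, and either rescaling multiplies all of these by $c^2$.

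Under response invariance, (1.1) gives at once

$$g(cu)=c\,g(u),\qquad c>0. \tag{3.1}$$

**Theorem 3.2.** *In the normal model of Section 1.1, for every $X$, $\beta^*$, $J$ and $t>0$:*

*(a) if the method is response invariant, then* $E\,b_t=\theta_J(\beta^*/s,\;\sigma^2;\,X)$;

*(b) if the method is jointly invariant, then* $E\,b_t=\theta_J(\beta^*,\;\sigma^2;\,X/s)$.

**Proof.** Given in the technical appendix.

Part (a) is Breiman's theorem, with the invariance that his proof uses. Part (b) is the form it takes under his definition as printed. In both parts the true mean on the right is $\mu^*/s$.

Here is the idea. The statistic $b_t$ involves two noise vectors,

$$v=\frac{\varepsilon_1}{t},\qquad w=\frac{\varepsilon+\varepsilon_1}{s}.$$

The fit is computed from $w$ and then compared with $v$. The two are jointly normal and have the same variance, so their roles can be exchanged. We never need to know how strongly they are correlated.

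After the exchange the fit is computed from $v$ and compared with $(s/t)w=v+\varepsilon/t$. The fit no longer involves $\varepsilon$, so $\varepsilon$ contributes nothing on average. What remains is the definition (1.2).

The symmetry itself is classical. It is the reversibility of the Ornstein–Uhlenbeck process, and such normal vectors are a standard example of an exchangeable pair in the sense of Stein [1986]. The use of (3.1) is Breiman's idea. Our contribution is to apply the symmetry to this particular pair, which we have not seen done for the little bootstrap.

Because the exchange preserves the whole distribution of $b_t$, more than the mean can be read off.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2(a), with $z\sim N(0,\sigma^2I)$,*

$$\operatorname{Var}b_t=\operatorname{Var}\langle z,\;g(\mu^*/s+z)\rangle+\frac{\sigma^2}{t^2}\,E\|g(\mu^*/s+z)\|^2 .$$

This is the variance of a single repetition. The factor $1/t^2$ is in line with Breiman's simulations, where small $t$ gave noisy estimates. Oliveira, Lei and Tibshirani [2021] find the same order for the coupled bootstrap.

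The proof of (a) needs only that $g$ is measurable, satisfies (3.1), and has $\|g(u)\|\le C\|u\|$ for some constant $C$. It therefore also covers the term that Breiman has to estimate in his *future X fixed* problem, when $X$ has full column rank and the selection is response invariant. That term comes from a fixed matrix times the difference between the full and selected coefficient vectors.

## 4. WHICH KIND OF INVARIANCE IS NEEDED?

Breiman's Definition 4.1 asks for joint invariance, with $c$ of either sign. His proof divides both response and design by $\sigma$, and then treats the result as a problem with the original design. That step uses response invariance. For the usual selection methods the distinction is harmless. In general, however, joint invariance does not imply (1.3) with the design held fixed.

Take $N=M=2$, $X=I$, $\beta^*=0$, $\sigma=1$ and $J=1$. Keep the first variable if $|u_1|>|x_{11}|$, and otherwise keep the second. This rule is unchanged when $u$ and $X$ are multiplied by the same nonzero constant.

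For the design $aI$, $a>0$, the vector $g(u)$ is $(0,u_2)$ if $|u_1|>a$ and $(u_1,0)$ otherwise. With $Z$ standard normal and $\varphi$ its density, integration by parts gives

$$\theta_1(0,1;aI)=P(|Z|>a)+E\bigl[Z^2\,\mathbf 1\{|Z|\le a\}\bigr]=1-2a\varphi(a).$$

By Theorem 3.2(b), $E\,b_t$ is this expression at $a=1/s$. The right side of (1.3) is the same expression at $a=1$. Since $a\varphi(a)$ is strictly increasing on $[0,1]$, the two differ for every $t>0$.

So the printed hypothesis and conclusion have to be matched in one of the two ways given in Theorem 3.2.

## 5. CONCLUSIONS

With normal errors of known variance and response invariant selection, the little bootstrap identity comes down to one symmetry: two centered, jointly normal variables with equal variances can be exchanged. Using it once takes the place of the regression formula, the conditioning, and the passage to a larger error variance and back. The same step handles jointly invariant selection, with the design rescaled, and gives the variance of one repetition.

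## Technical Appendix

### Proof of Theorem 3.2.

**(a)** Put $v=\varepsilon_1/t$, $w=(\varepsilon+\varepsilon_1)/s$ and $m=\mu^*/s$. The pairs $(v_n,w_n)$ are independent over $n$, and each is bivariate normal with zero means and both variances equal to $\sigma^2$. Exchanging $v_n$ and $w_n$ leaves the covariance matrix unchanged, so $(v,w)$ and $(w,v)$ have the same distribution. Since $g(\tilde y)=s\,g(m+w)$ by (3.1),

$$b_t=\frac st\,\langle v,\,g(m+w)\rangle\;\overset{d}{=}\;\frac st\,\langle w,\,g(m+v)\rangle=\langle v,\,g(m+v)\rangle+\frac1t\,\langle\varepsilon,\,g(m+v)\rangle. \tag{A1}$$

The first term on the right has mean $\theta_J(\beta^*/s,\sigma^2)$ by definition. The second has mean zero, because $\varepsilon$ is centered and independent of $v$. ∎

**(b)** Let $\bar g$ be the function (1.1) for the design $X/s$. This design has the same projections as $X$, and joint invariance gives $f_J(su,X)=f_J(u,X/s)$. Hence $g(\tilde y)=s\,\bar g(m+w)$, and (A1) holds with $\bar g$ in place of $g$. Since $m=(X/s)\beta^*$, the first term now has mean $\theta_J(\beta^*,\sigma^2;X/s)$. The second still has mean zero. ∎

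### Proof of Corollary 3.3.

Since $\varepsilon\sim N(0,\sigma^2I)$ is independent of $v$, the two terms on the right of (A1) are uncorrelated, and the second has variance $\sigma^2t^{-2}E\|g(m+v)\|^2$. Add the two variances. ∎
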